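# POOLED DATA IN OFFLINE PREFERENCE-BASED RL UNDER UNIFORM COVERAGE: POLYNOMIAL COST FOR TWO NOISY SOURCES, exp(Θ(√H)) FOR THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kang and Oh bound the sample complexity of Preference-based Value Optimization (PVO) by a concentrability coefficient defined on whole trajectories. For data from one Markov policy, this coefficient is known to be replaceable by per-step coverage at a cost polynomial in the horizon $H$. We determine the cost when data from several policies are pooled. We assume additive rewards, per-step coverage of all policies, and a fixed lower bound $p$ on every action probability. For two Markov sources, the cost remains polynomial. For three, every learner needs $\exp(\Omega(\sqrt H))$ Bradley–Terry labels in the worst case. This holds with two actions, known deterministic dynamics, bounded returns, and any fixed $p<1/2$. The order is tight: for any number of sources, and for arbitrary history-dependent behavior, the squared PVO coefficient exceeds the per-step coefficient by a factor of at most $\exp(O(\sqrt H))$. For one state and two actions we find the exact constant in the exponent. If only an optimal policy is covered, two sources can already force $\exp(\Omega(H))$ labels.

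## 1 INTRODUCTION

Offline reinforcement learning (RL) can combine good pieces of different trajectories into a policy better than any in the data. With observed rewards, this ability appears in the theory as a *per-step* coverage condition. The data must visit the relevant states and actions, but need not visit them in the same episode (Chen & Jiang, 2019; Xie et al., 2021).

In preference-based RL (PbRL), feedback concerns entire episodes. Kang & Oh (2026) prove that their algorithm PVO is efficient whenever a trajectory-level coefficient $\mathcal C_\mu(\mathcal F)$ is small. A natural improvement would replace this coefficient by a per-step one. This is possible when a single Markov policy generates the data (Jia et al., 2025; Ren & Xie, 2026).

The datasets on which PVO is evaluated are of a different kind. The `medium-expert` data pool five types of policies and add noise to their actions. A pool of Markov policies is generally not Markov, because early actions reveal which source is acting.

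Without action noise, pooling can be fatal. Suppose one source always plays $(+1,-1)$ and another always plays $(-1,+1)$. Every action is covered at both steps, but no comparison distinguishes the return $a_1+a_2$ from its negative. Action noise removes this obstruction, which leads to the following question.

**Question**: *If every source tries every action with constant probability, does per-step coverage suffice for efficient PbRL?*

We answer it for finite action sets. All results below assume such a probability floor, and the first three concern per-step coverage of all policies.

- **A threshold between two and three sources.** Three Markov sources can force $\exp(\Omega(\sqrt H))$ labels, even if each chooses both of two actions with probability between $0.49$ and $0.51$ (Theorem 4.1). For two Markov sources, the cost is polynomial in every MDP (Theorem 4.2).
- **A matching upper bound.** For any history-dependent behavior in any MDP, the cost is $\exp(O(\sqrt H))$ (Theorem 4.3).
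- **The exact exponent.** With one state and two actions, the worst case over history-dependent behavior is $\exp((2+o(1))\sqrt{I(p)H})$, for an explicit integral $I(p)$ (Theorem 4.4).
- **The role of uniform coverage.** Under single-policy coverage, two sources can force $\exp(\Omega(H))$ labels (Theorem 4.5).

### 1.1 RELATED WORK

**Coverage in Offline PbRL.** Zhu et al. (2023), Zhan et al. (2024) and Kang & Oh (2026) use trajectory-level coefficients. Zhan et al. also prove that per-step coverage is insufficient for general trajectory rewards, which need not be sums over steps. For additive rewards, the closest result is the change of trajectory measure lemma of Jia et al. (2025). It converts per-step coverage into trajectory-level control for Markov policies. Ren & Xie (2026) give sharp rates for outcome feedback and extend their upper bound to preferences, again for Markov behavior. Their exponential lower bound uses a non-additive objective. All our hard instances have additive rewards and returns in $[-1,1]$.

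**Behavior with Memory.** Luo et al. (2026) prove an exponential lower bound for policy evaluation in POMDPs under history-dependent logging. Our environments are fully observed and have known dynamics. With one state and two actions, our behavior policies are the sources of Santha & Vazirani (1986).

**Techniques.** We use the Markov replacement of Derman & Strauch (1966), exponential drift bounds in the style of Hajek (1982), and the performance difference lemma (Kakade & Langford, 2002). Scales of the form $e^{c\sqrt n}$ are familiar from rational approximation (Trefethen et al., 2021). The auxiliary policy in the proof of Theorem 4.2 was suggested by bivalence arguments in distributed computing (Fischer et al., 1985).

## 2 PRELIMINARIES

**Markov Decision Processes.** An MDP has finite state and action sets with $|\mathcal A|\ge2$, horizon $H$, transitions $P^\star$, and a fixed initial state $s_1$. Policies may depend on the history unless they are called Markov. We write $d_h^\pi$ for the law of $s_h$, or of $(s_h,a_h)$, under $\pi$. For a reward function $e=\{e_h\}$, let
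$$e(\tau)=\sum_{h=1}^H e_h(s_h,a_h),\qquad J_e(\pi)=\mathbb E_\pi[e(\tau)],\qquad \mathrm{Var}_\mu(e)=\mathrm{Var}_{\tau\sim\mu}(e(\tau)).$$
We call $e$ *normalized* if $|e(\tau)|\le1$ on all feasible trajectories, $\max_\pi J_e(\pi)=1$, and $\min_\pi J_e(\pi)=-1$.

**Offline Preference-based Reinforcement Learning.** The learner receives $M$ labeled pairs and $N$ unlabeled pairs of independent trajectories from a behavior policy $\mu$. A label equals $1$ with probability $\Phi(r^\star(\tau^1)-r^\star(\tau^0))$. The constant $\kappa$ is the reciprocal of the least slope of $\Phi$ on the range of return differences. The Bradley–Terry–Luce (BTL) model has $\Phi(x)=1/(1+e^{-x})$. The goal is a policy that is $\varepsilon$-optimal for $r^\star$.

**Behavior Policies.** A policy has *floor* $p>0$ if it gives each action probability at least $p$ after every history. We assume
$$\gamma:=1-p|\mathcal A|>0,$$
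since the only policy with floor $1/|\mathcal A|$ is uniform. For two actions we write $q=1-p$, so that $\gamma=q-p$. A *pool* of Markov sources draws one source at the start of the episode and follows it throughout. If all sources have floor $p$, so does the pool.

**Concentrability.** The uniform per-step coefficient is
$$C=\sup_{\pi,h,s}\frac{d_h^\pi(s)}{d_h^\mu(s)},$$
with $0/0=0$. Under floor $p$, its state–action version is at most $C/p$.

For $f$ in a value class $\mathcal F$, the induced reward of Kang & Oh is $r_{h,f}=f_h-P_h^\star\max_a f_{h+1}(\cdot,a)$. Their Definition 2 can be written as
$$\mathcal C_\mu(\mathcal F)^2=\sup_{\pi\in\Pi_{\mathcal F},\,f\in\mathcal F}\frac{\big(J_{r_f-r^\star}(\pi)-J_{r_f-r^\star}(\mu)\big)^2}{2\,\mathrm{Var}_\mu(r_f-r^\star)},$$
where $\Pi_{\mathcal F}$ is the set of greedy policies. We study the version that ranges over all additive errors.

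**Definition 1** (Additive Concentrability).
$$\Gamma(\mu)=\sup_{\pi,\,e}\frac{(J_e(\pi)-J_e(\mu))^2}{\mathrm{Var}_\mu(e)}.$$

Thus $\mathcal C_\mu(\mathcal F)^2\le\Gamma(\mu)/2$ for every $\mathcal F$. Conversely, a normalized $e$ gives $\Gamma(\mu)\ge1/\mathrm{Var}_\mu(e)$. If $r^\star$ is a nonzero multiple of this $e$ and $\mathcal F$ contains the optimal $Q$-functions of $\pm r^\star$, then also $\mathcal C_\mu(\mathcal F)^2\ge1/(2\mathrm{Var}_\mu(e))$.

**Additional Notation.** Logarithms are natural, $z_+=\max\{z,0\}$, and $\mathrm{sgn}(0)=1$. Asymptotic statements fix $p$ and $|\mathcal A|$ and let $H\to\infty$.

## 3 HARD INSTANCES

Labels carry little information about a reward whose return is nearly constant on the data. We therefore seek a normalized reward with tiny variance under $\mu$. Throughout this section, $\mathcal A=\{-1,+1\}$ and $p\in(0,1/2)$.

### 3.1 CANCELLING THE RETURN BY FEEDBACK

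Define
$$\Lambda(x)=\log(pe^x+qe^{-x}),\qquad \beta=\log\frac qp,\qquad I=I(p)=-\int_0^\beta\frac{\Lambda(x)}x\,dx. \tag{1}$$
The function $\Lambda$ is strictly convex and vanishes at $0$ and $\beta$, so $I>0$.

Consider an MDP with one state. Number its steps backward, $n=H,\dots,1$, and let action $a$ at step $n$ earn $\theta_na$, where
$$\theta_n=\exp(\sqrt{In}).$$
The behavior policy remembers the reward $Y$ accumulated so far. It plays $-\mathrm{sgn}(Y)$ with probability $q$ and the other action with probability $p$. Later and smaller rewards then correct the noise in earlier ones. We will show that the final return has second moment $O(H)$, although the best return is at least $e^{\sqrt{IH}}$.

### 3.2 REPLACING MEMORY WITH THREE MARKOV SOURCES

A Markov source cannot remember $Y$. Storing $Y$ in the state would create reachable states that the data almost never visit. We instead store a rescaled $Y$ modulo a constant. Each source stays on an arc of the resulting circle, where it can recover $Y$. Three arcs together cover the circle.

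**The MDP.** Set
$$m=\lfloor\sqrt H/2\rfloor,\qquad L=m\lceil2/\gamma\rceil,\qquad v=m/L\le\gamma/2,\qquad n=\lceil\gamma m\rceil .$$
There are stages $j=0,\dots,n$, each with $L$ steps. For $m\ge6/\gamma$ we have $(n+1)L\le4m^2\le H$. Any remaining steps are spent in one absorbing state with zero reward, where all sources act uniformly.

Let $y(j,t)$ be an integer *position* after $t$ steps of stage $j$, with $y(0,0)=0$.

- In stage $0$, action $a$ moves $y(0,t)$ to $y(0,t)+a$, clipped to $[-b_{t+1},b_{t+1}]$. Here $b_t$ is the integer in $[vt,vt+2)$ with the parity of $t$. Note that $b_0=0$ and $b_{t+1}-b_t=\pm1$.
- In stage $j\ge1$, we start from $y(j,0)=2y(j-1,L)$ and set $y(j,t+1)=y(j,t)+a$.

In all cases $y(j,t)\equiv t\pmod2$. The *state* at decision time $(j,t)$, $0\le t<L$, is $y(j,t)$ in stage $0$ and $y(j,t)\bmod 2m$ afterward. These rules define deterministic transitions on states.

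The reward at time $(j,t)$ is
$$\frac{2^{-j}}{T}\big(y(j,t+1)-y(j,t)\big),\qquad T=b_L+L(1-2^{-n})\ge m .$$
It depends only on the time, state and action. Call this reward $e$. It is normalized, with the extremes attained by the two constant policies. Telescoping gives
$$e(\tau)=2^{-n}\,y(n,L)/T. \tag{2}$$

**An Ideal Controller.** Define an amplitude by $g(0,t)=vt$ and $g(j,t)=2m-vt$ for $j\ge1$. It doubles between stages, just as the position does. The ideal controller draws $c$ uniformly from $[-1,1]$ and tracks the target $c\,g(j,t)$. With
$$z(j,t)=y(j,t)-c\,g(j,t),$$
it plays $-\mathrm{sgn}(z(j,t))$ with probability $q$ and the other action with probability $p$.

**The Sources.** Split $[-1,1]$ into three equal intervals with midpoints $c_1,c_2,c_3$. Let $\nu^i_{j,t}(a\mid y)$ be the probability that the ideal controller plays $a$ at time $(j,t)$, given that $y(j,t)=y$ and that $c$ lies in interval $i$. If this event is null, use the uniform distribution.

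In stage $0$, source $\mu^i$ equals $\nu^i$. In later stages, it applies $\nu^i$ to the unique representative of the state in the window
$$[\,c_i\,g(j,t)-m,\ c_i\,g(j,t)+m\,). \tag{3}$$
Each $\mu^i$ is Markov and has floor $p$. Let $\mu$ be their equally weighted pool.

Just after a doubling, the targets wind twice around the circle. Each source is then responsible for two thirds of the circle, which leaves room for noise. Two sources would have no such room.

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A. We begin with the main lower bound.

**Theorem 4.1** (Three sources). *Fix $p\in(0,1/2)$ and let $H$ be sufficiently large. The deterministic two-action MDP of Section 3.2 has $O(\sqrt H)$ states per step. Its pool $\mu$ of three Markov sources with floor $p$ satisfies*
$$C\le c_p\sqrt H\qquad\text{and}\qquad \mathrm{Var}_\mu(e)\le\exp(-\gamma\sqrt H/30),$$
*where $c_p$ depends only on $p$. For $\varepsilon\in(0,1/2]$, any learner that is $\varepsilon$-optimal with probability at least $3/4$ under both rewards $r^\star=\pm2\varepsilon e$ needs*
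$$M\ge\frac{\exp(\gamma\sqrt H/30)}{8\varepsilon^2}$$
*BTL labels. This holds for every $N$, even if the learner knows $P^\star$, $\mu$ and $e$.*

The instance is tabular and of polynomial size, so realizability holds for classes of polynomial metric entropy. Returns lie in $[-1,1]$, so $\kappa$ is an absolute constant.

The result also applies when the behavior is required to be Markov, provided coverage is measured through the function class. Let an initial transition draw the source index and keep it in the state. The behavior is now Markov. Every function $u$ that ignores the index still satisfies
$$\mathbb E_\pi[u(s_h,a_h)^2]\le (C/p)\,\mathbb E_\mu[u(s_h,a_h)^2]\quad\text{for all }\pi,h.$$
For classes that ignore the index, the per-step Bellman-error coefficient of Xie et al. (2021) is therefore $O(\sqrt H)$. The proof of the label bound is unchanged. Hence that coefficient cannot replace $\mathcal C_\mu(\mathcal F)$ in a polynomial guarantee for any algorithm.

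The next theorem shows that three sources are needed.

**Theorem 4.2** (Two sources). *In any MDP, every pool $\mu$ of two Markov sources with floor $p$, with any weights, satisfies*
$$\Gamma(\mu)\le 2H(H+1)^2\,C/p .$$

Further sources, or unlimited memory, do not change the order of the exponent.

**Theorem 4.3** (Arbitrary behavior). *Let $\chi=1+\gamma^2/p+\gamma^2/(p+\gamma)$. In any MDP, every policy $\mu$ with floor $p$ satisfies*
$$\Gamma(\mu)\le\frac{4(H+1)^4\chi}{\gamma^2}\;C\,\exp\!\Big(2\sqrt{H\log2\,\log\chi}\Big).$$

With known transitions and a finite class $\mathcal R\ni r^\star$, a total of $O(\Gamma(\mu)\kappa^2\log(|\mathcal R|/\delta)/\varepsilon^2)$ labels suffices with probability $1-\delta$ (Lemma B.2). Consider, then, two actions, a fixed floor, bounded returns, BTL labels, known transitions, and $C,\log|\mathcal R|\le H$. The worst-case label complexity is at most $\mathrm{poly}(H)/\varepsilon^2$ for two sources. It is $\exp(\Theta(\sqrt H))/\varepsilon^2$ for three or more.

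The upper bounds also apply to PVO with unknown transitions. Theorem 4.1 of Kang & Oh (2026) assumes realizable classes $\mathcal R,\mathcal P,\mathcal F$ and gives $\varepsilon$-optimality with
$$M=O\Big(\frac{\mathcal C_\mu(\mathcal F)^2\kappa^2\log(|\mathcal R|/\delta)}{\varepsilon^2}\Big),\qquad N=O\Big(\frac{\mathcal C_\mu(\mathcal F)^2V_{\max}^2H^2\log(|\mathcal P||\mathcal F|H/\delta)}{\varepsilon^2}\Big).$$
Its proof needs i.i.d. trajectories that follow $P^\star$, and does not use that $\mu$ is Markov. One may therefore substitute $\mathcal C_\mu(\mathcal F)^2\le\Gamma(\mu)/2$.

For one state we identify the constant in the exponent.

**Theorem 4.4** (Exact exponent). *Fix $p\in(0,1/2)$. In the MDP with one state and two actions, where $C=1$,*
$$\sup_{\mu\text{ with floor }p}\Gamma(\mu)=\exp\!\Big((2+o(1))\sqrt{I(p)H}\Big).$$
*For the policy of Section 3.1 and every $\varepsilon\in(0,1/2]$, there are two rewards with returns in $[-1,1]$ for which success with probability $3/4$ requires $\Omega\big(e^{2\sqrt{I(p)H}}/(H\varepsilon^2)\big)$ BTL labels.*

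Expanding (1) gives $I(p)\sim\gamma^2$ as $p\to1/2$. As $p\to0$, the ratio $-\Lambda(\beta x)/\beta$ tends to $\min\{x,1-x\}$ on $[0,1]$ and stays in $[0,x]$. Hence $I(p)\sim\log2\,\log(1/p)$. Since $\log\chi\sim\log(1/p)$, the constant in Theorem 4.3 is asymptotically optimal for small floors.

Finally, Theorems 4.2 and 4.3 both require coverage of all policies.

**Theorem 4.5** (Single-policy coverage). *Fix $p\in(0,1/2)$ and let $H=2n+1$ with $n\ge1$. There are a deterministic two-action MDP, a pool $\mu$ of two Markov sources with floor $p$, and two rewards with returns in $[-1,1]$, with the following properties. Each reward has an optimal policy $\pi^\star$ with $\sup_{h,s}d_h^{\pi^\star}(s)/d_h^\mu(s)\le4/\gamma$. For any link function and $\varepsilon<1/4$, success with probability $3/4$ under both rewards requires $M\ge e^{\gamma^2n/8}/8$.*

We do not determine the best exponent constant for exactly three sources, and we have not optimized the polynomial factors.

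## REFERENCES

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 1966.

M. Fischer, N. Lynch, and M. Paterson. Impossibility of distributed consensus with one faulty process. *Journal of the ACM*, 1985.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

Z. Jia, A. Rakhlin, and T. Xie. Do we need to verify step by step? Rethinking process supervision from a theoretical perspective. *ICML*, 2025.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

H. Kang and M. Oh. Offline preference-based value optimization. 2026.

Y. Luo, P. Zhou, Z. Qin, J. Wang, Z. Fu, Y. Liu, and C. Chen. Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

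X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

M. Santha and U. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 1986.

L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman. Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numerische Mathematik*, 2021.

T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*, 2021.

W. Zhan, M. Uehara, N. Kallus, J. D. Lee, and W. Sun. Provable offline preference-based reinforcement learning. *ICLR*, 2024.

B. Zhu, M. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.

## A DETAILED PROOFS

### A.1 PROOF OF THEOREM 4.1

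*Proof of Theorem 4.1.* The bound on the number of states is immediate. Let $B$ be the constant of Lemma A.1 below, and put
$$\eta=B(n+1)e^{-\gamma m/12}.$$
By that lemma, the ideal controller has $\mathbb P(|z(j,t)|\ge m/3\mid c)\le\eta$ for all $c,j,t$.

**Comparison with the ideal controller.** Regard $\nu^i$ as a Markov policy on the unreduced positions. At each time, its position has the same law as that of the ideal controller conditioned on interval $i$. This follows by induction: equal position laws give equal position–action laws by the definition of $\nu^i$, and hence equal laws for the next position.

If $c$ lies in interval $i$ and $|z(j,t)|<m/3$, then
$$|y(j,t)-c_i\,g(j,t)|<m/3+g(j,t)/3\le m .$$
By a union bound, a trajectory of $\nu^i$ leaves the windows (3) with probability at most $H\eta$. Inside the windows, $\mu^i$ and $\nu^i$ agree. Their trajectories can thus be coupled to coincide with probability at least $1-H\eta$. Averaging over $i$, the law of each $y(j,t)$ under $\mu$ is within $H\eta$ in total variation of its law under the ideal controller.

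**Variance.** We have $g(n,L)=m$, so $\mathbb P_\mu(|y(n,L)|>2m)\le(H+1)\eta$. By (2) and $|e(\tau)|\le1$,
$$\mathrm{Var}_\mu(e)\le4\cdot4^{-n}+(H+1)\eta .$$
Since $n\ge\gamma m$ and $m=\lfloor\sqrt H/2\rfloor$, this is at most $e^{-\gamma\sqrt H/30}$ for large $H$. Lemma B.1 gives the bound on $M$.

**Coverage.** By Lemma A.1, there is an integer $R$, depending only on $p$, such that for large $H$ the ideal controller has
$$\mathbb P(|z(j,t)|\le R\mid c)\ge1/2\quad\text{for all }c,j,t.$$
Put $\ell=2R+6$ and assume $L>\ell$.

Fix a reachable state at a time $(j,t)$ with $\ell\le t<L$. If $j=0$, let $y$ be the state itself. If $j\ge1$, let $y$ be a representative with $|y|\le m$. In both cases $y\equiv t\pmod2$.

Write $g=g(j,t-\ell)$, and let $y^*$ be the point of $[-g,g]$ closest to $y$. If $j\ge1$, then $y^*=y$. If $j=0$, then $|y|<vt+2=g+v\ell+2$. In either case, $|y-y^*|\le\ell/2+2$.

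Since $g\le2m$, the event $|cg-y^*|\le1$ has probability at least $1/(4m)$. So with probability at least $1/(8m)$, the ideal controller satisfies
$$|y(j,t-\ell)-y|\le R+1+\ell/2+2=\ell .$$
On this event the parities match, so some path of $\ell$ steps of size $\pm1$ ends at $y$. In stage $0$, clip this path pointwise to the walls. The clipped path has the same endpoints. It is $1$-Lipschitz and alternates in parity, so it is feasible.

The controller follows this path with probability at least $p^\ell$. For large $H$, the state therefore has probability at least
$$\frac{p^\ell}{8m}-H\eta\ \ge\ \frac{p^\ell}{16m}$$
under $\mu$.

Now consider a reachable state with $t<\ell$. It is reached in at most $\ell$ steps from the initial state, or from a reachable state at time $(j-1,L-1)$. Its probability is thus at least $p^{2\ell}/(16m)$. The absorbing state has probability one. We conclude that $C\le16m\,p^{-2\ell}$. $\square$

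**Lemma A.1.** *There is a constant $B$, depending only on $p$, such that the ideal controller satisfies, for all $c,j,t$ and $R\ge0$,*
$$\mathbb P(|z(j,t)|\ge R\mid c)\le B\big(e^{-\gamma R/4}+n\,e^{-\gamma m/8}\big).$$

*Proof.* Fix $c$ and consider one step from $z$ to $z'$ within a stage. The target moves by at most $v$. Clipping cannot increase the distance to the target, because the target lies between the walls. Hence $|z'|\le|z+a|+v$.

If $|z|<1$, then $|z'|\le3$. Otherwise $|z'|\le|z|+\xi+v$, where $\xi=a\,\mathrm{sgn}(z)\in\{\pm1\}$ has conditional mean $-\gamma$. For $0<\lambda\le\gamma/2$, Hoeffding's lemma gives
$$\mathbb E e^{\lambda(\xi+v)}\le e^{-\lambda\gamma/2+\lambda^2/2}\le e^{-\lambda\gamma/4}.$$
Thus $\mathbb E[e^{\lambda|z'|}\mid\text{past}]\le e^{-\lambda\gamma/4}e^{\lambda|z|}+e^{3\lambda}$. Iterating,
$$\mathbb E\big[e^{\lambda|z(j,t)|}\mid\text{past at }(j,0)\big]\le e^{\lambda(|z(j,0)|-\gamma t/4)}+B_\lambda,\qquad B_\lambda=\frac{e^{3\lambda}}{1-e^{-\lambda\gamma/4}}. \tag{4}$$

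Set $B=1+B_{\gamma/2}+B_{\gamma/4}$ and $G_j=\{|z(j,0)|\le m/2\}$. We have $\gamma L/4\ge m/2$ and $z(j+1,0)=2z(j,L)$. So (4) with $\lambda=\gamma/2$ and $t=L$ gives
$$\mathbb E\big[e^{\gamma|z(j+1,0)|/4}\,\mathbf 1_{G_j}\big]\le1+B_{\gamma/2}.$$
Applying (4) in stage $j+1$ with $\lambda=\gamma/4$ then gives
$$\mathbb E\big[e^{\gamma|z(j+1,t)|/4}\,\mathbf 1_{G_j}\big]\le B\quad\text{for all }t. \tag{5}$$
In stage $0$, the same bound holds without an indicator.

Taking $t=0$ in (5) yields $\mathbb P(G_j\setminus G_{j+1})\le Be^{-\gamma m/8}$. Since $G_0$ always holds, $\mathbb P(G_j^c)\le nBe^{-\gamma m/8}$. Markov's inequality applied to (5) finishes the proof. $\square$

### A.2 PROOF OF THEOREM 4.2

Each source controls its own advantage function at the states where it supplies most of the data. To connect the two value functions, we run a policy that always imitates the *other* source.

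*Proof of Theorem 4.2.* Fix $e$, and write $J=J_e$ and $\sigma^2=\mathrm{Var}_\mu(e)$. Let the sources $\mu^1,\mu^2$ have weights $\alpha_1,\alpha_2$ and value functions $V^1,V^2$ for $e$. Their advantages are $A_h^i=e_h+P_h^\star V^i_{h+1}-V_h^i$.

Under $\mu^i$, the centered return is the sum of the martingale differences $A_h^i(s_h,a_h)$ and $V_{h+1}^i(s_{h+1})-P_h^\star V^i_{h+1}(s_h,a_h)$. Orthogonality and the law of total variance give
$$\sum_{i=1}^2\alpha_i\sum_{h=1}^H\mathbb E_{\mu^i}[A_h^i(s_h,a_h)^2]\le\sigma^2 .$$

Let $i(h,s)$ maximize $\alpha_id_h^{\mu^i}(s)$, and set $u_h(s,a)=A_h^{i(h,s)}(s,a)$. For any policy $\pi$ and $i=i(h,s)$,
$$d_h^\pi(s,a)\le C\,d_h^\mu(s)\le\frac{2C}p\,\alpha_i\,d_h^{\mu^i}(s,a).$$
By Cauchy–Schwarz,
$$\sum_{h=1}^H\mathbb E_\pi|u_h(s_h,a_h)|\le\Delta:=\sigma\sqrt{2CH/p}\qquad\text{for every }\pi. \tag{6}$$

Put $D_h=V_h^1-V_h^2$, so that $D_{H+1}=0$. For every action $a$,
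$$D_h(s)=P_h^\star D_{h+1}(s,a)+A_h^2(s,a)-A_h^1(s,a).$$
Average this identity over $a\sim\nu_h(\cdot\mid s):=\mu_h^{3-i(h,s)}(\cdot\mid s)$. The advantage of source $3-i(h,s)$ averages to zero, which leaves
$$|D_h(s)|\le\mathbb E_{a\sim\nu_h(\cdot\mid s)}\big[|u_h(s,a)|+P_h^\star|D_{h+1}|(s,a)\big].$$
Unroll this inequality, and apply (6) to the policy that follows $\pi$ before step $h$ and $\nu$ from then on. We obtain
$$\mathbb E_\pi|D_h(s_h)|\le\Delta\qquad\text{for all }\pi,h. \tag{7}$$

Finally, let $U_h(s)=V_h^{i(h,s)}(s)$ and $U_{H+1}=0$. Since $|U_{h+1}-V^i_{h+1}|\le|D_{h+1}|$ for both $i$,
$$|e_h+P_h^\star U_{h+1}-U_h|\le|u_h|+P_h^\star|D_{h+1}| .$$
Telescoping along $\pi$ and using (6) and (7) gives $|J(\pi)-U_1(s_1)|\le H\Delta$. Also, $J(\mu)$ is an average of $V_1^1(s_1)$ and $V_1^2(s_1)$, so $|U_1(s_1)-J(\mu)|\le\Delta$. Hence $|J(\pi)-J(\mu)|\le(H+1)\Delta$. $\square$

### A.3 PROOF OF THEOREM 4.3

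We change the policy on one block of steps at a time. A block of length $L$ costs a factor $\chi^{L/2}$ for the change of measure, and each additional block costs a factor of two.

*Proof of Theorem 4.3.* Fix $e$, and write $J=J_e$ and $\sigma^2=\mathrm{Var}_\mu(e)$.

Any two action distributions $\rho,\rho'$ with floor $p$ satisfy
$$\sum_a\rho(a)^2/\rho'(a)\le\chi. \tag{8}$$
Indeed, the left side is jointly convex, so it suffices to check extreme points. These put mass $p+\gamma$ on one action and $p$ on the others, and give the value $1$ or $\chi$.

Let $V_h^+(s)$ and $V_h^-(s)$ be the largest and smallest values attainable from $(h,s)$ by policies with floor $p$. By dynamic programming, they are attained by Markov policies $\pi^+$ and $\pi^-$. Define
$$W_h=V_h^+-V_h^-,\qquad w_h=\sup_\pi\mathbb E_\pi[W_h(s_h)].$$
The supremum is over all policies, and $w_{H+1}=0$.

**One block.** Fix $h$, $L\ge1$ with $h+L\le H+1$, and a reachable state $s$ at step $h$. Let
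$$\sigma_h(s)^2=\mathbb E_\mu[(e(\tau)-J(\mu))^2\mid s_h=s].$$
Define trajectory laws $\rho^\pm$ as follows. Draw the history up to $s_h$ from $\mu$ conditioned on $s_h=s$, follow $\pi^\pm$ for $L$ steps, and then follow $\mu$.

By (8), the density of $\rho^\pm$ with respect to $\mu(\cdot\mid s_h=s)$ has second moment at most $\chi^L$. Therefore
$$\big|\mathbb E_{\rho^\pm}[e(\tau)]-J(\mu)\big|\le\chi^{L/2}\sigma_h(s).$$

Let $x$ be the expected reward before step $h$, which is the same under both laws. After the block, $\mu$ has floor $p$, so its expected remaining reward lies between $V^-_{h+L}$ and $V^+_{h+L}$. Consequently,
$$\mathbb E_{\rho^+}[e(\tau)]\ge x+V_h^+(s)-\mathbb E_{\pi^+}[W_{h+L}(s_{h+L})\mid s_h=s],$$
$$\mathbb E_{\rho^-}[e(\tau)]\le x+V_h^-(s)+\mathbb E_{\pi^-}[W_{h+L}(s_{h+L})\mid s_h=s].$$
Subtract these, average over $s\sim d_h^\pi$, and use $\mathbb E_\pi[\sigma_h(s_h)]\le\sqrt C\sigma$. This gives
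$$w_h\le2w_{h+L}+2\chi^{L/2}\sqrt C\,\sigma. \tag{9}$$

**Choice of blocks.** Let $E=2\sqrt{H\log2\,\log\chi}$. For integers $j\ge0$ with $j\log4<E$, set
$$L_j=\Big\lceil\frac{E-j\log4}{\log\chi}\Big\rceil .$$
Comparison with an integral gives $\sum_jL_j\ge E^2/(2\log4\,\log\chi)=H$.

Starting from any $h$, apply (9) with lengths $L_0,L_1,\dots$, shortening the last block so that it ends at $H+1$. At most $H$ blocks are used, and $2^j\chi^{L_j/2}\le\sqrt\chi\,e^{E/2}$. Thus
$$w_h\le\bar w:=2H\sqrt{\chi C}\,e^{E/2}\sigma\qquad\text{for all }h.$$

**Policies without a floor.** The uniform policy $\pi^0$ has floor $p$. Let $Q^0$ and $A^0$ be its action-value and advantage functions. At $(h,s)$, one can place the spare mass $\gamma$ on the best or the worst action for $Q^0_h$ and then follow $\pi^0$. Hence
$$W_h(s)\ge\gamma\big(\max_aQ_h^0(s,a)-\min_aQ_h^0(s,a)\big)\ge\gamma\max_a|A_h^0(s,a)| .$$
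The performance difference identity $J(\pi)-J(\pi^0)=\sum_h\mathbb E_\pi[A_h^0(s_h,a_h)]$ now gives $|J(\pi)-J(\pi^0)|\le H\bar w/\gamma$. Also $|J(\pi^0)-J(\mu)|\le w_1\le\bar w$. Therefore $|J(\pi)-J(\mu)|\le(H+1)\bar w/\gamma$, and squaring proves the theorem. $\square$

### A.4 PROOF OF THEOREM 4.4

*Proof of Theorem 4.4.* Divide the reward of Section 3.1 by $\sum_n\theta_n\ge e^{\sqrt{IH}}$. The result $e$ is normalized, and Lemma A.2 gives $\mathrm{Var}_\mu(e)=O(He^{-2\sqrt{IH}})$. This proves the lower bound on $\Gamma$. Lemma B.1 gives the bound on labels.

For the upper bound, every nonconstant additive return has the form $\text{const}+\sum_h\vartheta_ha_h$. After relabeling actions and rescaling, we may assume $\vartheta_h\ge0$ and $\sum_h\vartheta_h=1$. The numerator in Definition 1 is then at most $4$, and Lemma A.3 bounds the denominator. $\square$

**Lemma A.2.** *In the instance of Section 3.1, the final accumulated reward $Y$ satisfies $\mathbb E[Y^2]\le H\beta^{-2}e^{3\beta+2\beta/I}$.*

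*Proof.* Let $\xi_n$ be the action at step $n$ times the sign of the reward accumulated before that step. The $\xi_n$ are independent, with $\log\mathbb Ee^{x\xi_n}=\Lambda(x)$.

If the accumulated reward has absolute value $y$ before step $n$, its absolute value afterward is $|y+\theta_n\xi_n|\le\max\{y+\theta_n\xi_n,\theta_n\}$. By induction,
$$|Y|\le\max_{1\le n\le H}Z_n,\qquad Z_n=\theta_n+\sum_{j<n}\theta_j\xi_j .$$
Apply $z_+^2\le e^z$ to $z=\beta Z_n/\theta_n$. With $G(x)=-\Lambda(\beta e^{-x})$, which vanishes at $0$, we get
$$\mathbb E[(Z_n)_+^2]\le\beta^{-2}\exp\Big(2\sqrt{In}+\beta-\sum_{j=1}^nG\big(\sqrt{In}-\sqrt{Ij}\big)\Big). \tag{10}$$

On $[0,\infty)$, the function $G$ is unimodal, satisfies $0\le G(x)\le\beta e^{-x}$, and has integral $I$. Its total variation is at most $2\beta$. The sum in (10) therefore differs by at most $2\beta$ from
$$\int_0^nG\big(\sqrt{In}-\sqrt{It}\big)\,dt=\frac2I\int_0^{\sqrt{In}}G(x)\big(\sqrt{In}-x\big)\,dx\ \ge\ 2\sqrt{In}-\frac{2\beta}I .$$
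The last step extends the integral to infinity, over a range where the integrand is nonpositive. Substituting into (10) and summing over $n$ proves the lemma. $\square$

**Lemma A.3.** *For every $I'>I(p)$ there is a constant $c>0$, depending only on $p$ and $I'$, with the following property. If $\mu$ has floor $p$, $\vartheta_h\ge0$ and $\sum_h\vartheta_h=1$, then*
$$\mathrm{Var}_\mu\Big(\sum_{h=1}^H\vartheta_ha_h\Big)\ge c\,e^{-2\sqrt{I'H}}.$$

*Proof.* For $x\ge0$, put $p_x=pe^{x-\Lambda(x)}$. Then $p_x\ge p$ and $2p_x-1=\Lambda'(x)$. For $\alpha\in(1,2]$, consider the Rényi divergence
$$K(x)=\frac1{\alpha-1}\log\big(p_x^\alpha p^{1-\alpha}+(1-p_x)^\alpha q^{1-\alpha}\big).$$
As $\alpha\downarrow1$, it decreases to $x\Lambda'(x)-\Lambda(x)$. At $\alpha=2$ it is $O(x^2)$ near zero. Moreover,
$$\int_0^\beta\frac{x\Lambda'(x)-\Lambda(x)}x\,dx=I .$$
By dominated convergence, we can fix $\alpha>1$ and $b>\beta$ with $\int_0^bK(x)\,dx/x\le I'$. Put $s=\Lambda(b)/b>0$. Convexity gives $\Lambda'(b)\ge s$.

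**Choosing a scale.** Let $T_h=\sum_{j\ge h}\vartheta_j$. For $u\ge0$, let $t$ be the last index with $T_t\ge e^{-u}$, and set
$$x_j=b\min\{1,e^uT_j\}\quad(j\ge t),\qquad \mathcal K(u)=\sum_{j\ge t}K(x_j).$$
Equivalently,
$$\mathcal K(u)=K(b)+\sum_{j=1}^HK(be^uT_j)\,\mathbf 1\{e^uT_j<1\}.$$
Each term of the last sum has integral at most $I'$ over $u\ge0$. Averaging over $u\in[0,\sqrt{I'H}]$, we find a $u$ with
$$\mathcal K(u)+2u\le K(b)+2\sqrt{I'H}. \tag{11}$$
Fix this $u$. Since $\Lambda'$ is increasing and $\vartheta_j=T_j-T_{j+1}$,
$$\sum_{j\ge t}\vartheta_j\Lambda'(x_j)\ge\int_0^{T_t}\Lambda'\big(b\min\{1,e^uz\}\big)\,dz=se^{-u}+(T_t-e^{-u})\Lambda'(b)\ge sT_t. \tag{12}$$

**Changing the measure.** Condition on $a_1,\dots,a_{t-1}$, and let $S=\sum_{j\ge t}\vartheta_ja_j$. Let $\rho$ play $+1$ at step $j\ge t$ with probability $\max\{\mu_j(+1\mid\text{history}),p_{x_j}\}$. By (12), $\mathbb E_\rho S\ge sT_t$. Since $S\le T_t$, the event $\mathcal E=\{S\ge sT_t/2\}$ has $\rho(\mathcal E)\ge s/2$.

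The function $y\mapsto p_x^\alpha y^{1-\alpha}+(1-p_x)^\alpha(1-y)^{1-\alpha}$ is convex with its minimum at $p_x$, so it is nonincreasing on $[p,p_x]$. Applying this at each step shows that
$$\mathbb E_\mu\big[(d\rho/d\mu)^\alpha\big]\le e^{(\alpha-1)\mathcal K(u)}.$$
Hölder's inequality then gives
$$\mu(\mathcal E)\ge(s/2)^{\alpha/(\alpha-1)}e^{-\mathcal K(u)} .$$

Exchanging the two actions gives the same bound for $\{S\le-sT_t/2\}$. On one of these two events, $S$ is at distance at least $sT_t/2\ge se^{-u}/2$ from its conditional mean. The conditional variance of $S$ is thus at least
$$(s/2)^{2+\alpha/(\alpha-1)}\,e^{-\mathcal K(u)-2u}.$$
The lemma follows from (11) and the law of total variance. $\square$

### A.5 PROOF OF THEOREM 4.5

*Proof of Theorem 4.5.* At the first step, action $-1$ exits to an absorbing state. Action $+1$ starts two consecutive rounds of $n$ steps each. In each round, the state is a counter $x$ that starts at $0$. Action $+1$ moves it to $\max\{x-1,0\}$, and action $-1$ moves it to $x+1$. The round is *won* if its last action leaves the counter at most $\gamma n/2$.

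Reward $r^0$ pays $1/2$ for exiting and nothing else. Reward $r^1$ also pays $1/2$ for exiting. In addition, at the last step of each round it pays $1/2$ for a win and $-1/2$ for a loss.

The two sources have equal weights. Both act uniformly at the first step and in the absorbing state. Source $i$ plays $+1$ with probability $q$ in round $i$ and with probability $p$ in the other round.

In round $i$, the counter of source $i$ is a monotone chain started at $0$. It is therefore dominated by its geometric stationary law, which gives $\mathbb P(x\ge k)\le(p/q)^k$. This has two consequences.

- The counter equals $0$ with probability at least $1-p/q\ge\gamma$ at every step.
- The round is lost with probability at most $(p/q)^{\gamma n/2}\le e^{-\gamma^2n}$, because $\log(q/p)\ge2\gamma$.

In the other round, the final counter is at least a sum of $n$ independent signs of mean $\gamma$. By Hoeffding's inequality, that round is won with probability at most $e^{-\gamma^2n/8}$. The two rewards agree after an exit and when exactly one round is won. Hence
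$$\mathbb P_\mu\big(r^0(\tau)\ne r^1(\tau)\big)\le2e^{-\gamma^2n/8}. \tag{13}$$

Under $r^0$, exiting is optimal and has state density ratio at most $2$. Under $r^1$, always playing $+1$ is optimal. That policy keeps the counter at $0$, and each such state has probability at least $\gamma/4$ under $\mu$. This proves the coverage claim.

A policy that exits with probability $\alpha$ has suboptimality $(1-\alpha)/2$ under $r^0$ and at least $\alpha/2$ under $r^1$. No policy is therefore $\varepsilon$-optimal for both. Success with probability $3/4$ requires the two data laws to be at total variation distance at least $1/2$. By (13), this distance is at most $4Me^{-\gamma^2n/8}$. $\square$

## B SUPPORTING LEMMAS

**Lemma B.1** (Two-point bound). *Let $e$ be normalized and $\varepsilon\in(0,1/2]$. Under the BTL model, a learner that is $\varepsilon$-optimal with probability at least $3/4$ for both $r^\star=\pm2\varepsilon e$ needs $M\ge1/(8\varepsilon^2\mathrm{Var}_\mu(e))$, for any $N$.*

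*Proof.* The suboptimalities of any policy under the two rewards sum to $4\varepsilon$. The two data laws must therefore be at total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$.

The trajectories have the same law under both rewards. For a labeled pair, put $x=2\varepsilon(e(\tau^1)-e(\tau^0))$. The KL divergence between the two label laws is $x\tanh(x/2)\le x^2/2$. Since $\mathbb E[x^2]=8\varepsilon^2\mathrm{Var}_\mu(e)$, the total divergence is at most $4M\varepsilon^2\mathrm{Var}_\mu(e)$. $\square$

**Lemma B.2** (Plug-in bound). *Suppose $P^\star$ is known and $r^\star$ lies in a finite class $\mathcal R$. Let $\hat\pi$ be optimal for the maximum likelihood reward $\hat r\in\mathcal R$. Then $M=O(\Gamma(\mu)\kappa^2\log(|\mathcal R|/\delta)/\varepsilon^2)$ labels suffice for $\hat\pi$ to be $\varepsilon$-optimal with probability $1-\delta$.*

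*Proof.* Put $e=r^\star-\hat r$. The maximum likelihood bound for i.i.d. labeled pairs (Zhan et al., 2024, Lemma 2) states that, with probability $1-\delta$,
$$\mathbb E_{\tau^0,\tau^1\sim\mu}\big[(e(\tau^0)-e(\tau^1))^2\big]\le c_1\kappa^2\log(|\mathcal R|/\delta)/M$$
for an absolute constant $c_1$. The left side equals $2\mathrm{Var}_\mu(e)$. Since $\hat\pi$ is optimal for $\hat r$,
$$J_{r^\star}(\pi^\star)-J_{r^\star}(\hat\pi)\le J_e(\pi^\star)-J_e(\hat\pi)\le2\sqrt{\Gamma(\mu)\,\mathrm{Var}_\mu(e)} .$$
Combining the two displays proves the lemma. $\square$
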